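# On the variance of the Mann-Kendall tau for long-window moving averages of non-Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a simple moving average (SMA) of Gaussian noise has a window covering at least half of the record, the variance of its Mann-Kendall tau tends to 17/72. We ask how far this constant can move when the noise law is changed. For such windows and any independent and identically distributed noise without atoms, with no moment or symmetry assumption, we obtain an exact formula for the variance. It gives explicit bounds at every series length, tending to 16/72 and 17/72. For a fixed noise law, the variance tends to 17/72 exactly when the noise is in the Gaussian domain of attraction, and to 16/72 exactly when its tail is slowly varying. Every intermediate limit occurs. The key step is an identity showing that a symmetric random walk, broken at random into three pieces, forms a triangle with probability at most 1/4. This identity also proves an averaged form of the refined "majority is least stable" conjecture. Finally, for the same noise laws and any window proportional to the series length, we show that the normalized tau is not asymptotically Gaussian.

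## 1. Introduction

The Mann-Kendall tau [Man45, Ken75] measures trend by comparing all pairs of values in a time series. For independent and identically distributed (i.i.d.) data without ties, its distribution does not depend on the law of the data. This property is lost under autocorrelation. Modified tests therefore adjust the variance of tau [HR98, YW04], and a central limit theorem is available under weak dependence [RT24].

Rolling-window indicators, used as early warning signals of critical transitions [Dak+12, CGE20], are far from weakly dependent, since a common choice of window is half of the record. Gamot, Thibeau-Sutre and Van Dooren [GTV25] studied this regime for SMA processes with Gaussian noise. They proved that the variance of tau has a positive limit, equal to 17/72 once the window covers half of the record. Their calculation rests on the arcsine formula for Gaussian pairs, and they left the non-Gaussian case to future work. Related results on ranks of random walks include limit laws for the rank correlation of two independent walks [XZ26] and a distribution-free limit for the mean rank diagram of a symmetric walk (see the survey [BFW26]). We know of no sharp bounds on the variance of tau over all noise laws.

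So how much of the non-parametric character of tau survives the averaging? With finite variance, one expects 17/72 again, by the invariance principle. With heavy tails there are other scaling limits, or none at all. We prove that, for windows covering at least half of the record and i.i.d. noise without atoms, the possible limits of the variance form exactly the interval
$$\left[\frac{16}{72},\frac{17}{72}\right].$$
Thus the variance is nearly distribution-free, and Gaussian noise is asymptotically the worst case.

Section 2 presents the single assumption behind this result. Section 3 gives the exact variance, the bounds, and the noise laws attaining each end of the interval. Section 4 draws the consequences for trend tests and gives a weaker bound for shorter windows.

## 2. Assumptions and examples

For a time series $(X_i)_{1\le i\le n}$ with $n\ge2$, write
$$\tau_n:=\binom n2^{-1}\sum_{1\le i<j\le n}A_{ij},\qquad A_{ij}:=\operatorname{sgn}(X_j-X_i).$$
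We call $\xi_i:=X_{i+1}-X_i$ the *steps* of the series and set $S_m:=\xi_1+\dots+\xi_m$, with $S_0=0$.

**Assumption 1 (Symmetric steps).** *The law of $(\xi_1,\dots,\xi_{n-1})$ is invariant under permutations of the coordinates and under changing the sign of any coordinate. Almost surely, the $X_i$ are distinct.*

This is the classical setting of Sparre Andersen's fluctuation theory [Spa53]. It implies that every non-empty sum of distinct steps, taken with arbitrary signs, is almost surely non-zero. We use this fact throughout to discard ties.

**Example 1 (SMA with a long window).** Let $\epsilon_1,\dots,\epsilon_N$ be i.i.d. with a law without atoms, let $n=N-q+1$, and set
$$X_i=\epsilon_i+\dots+\epsilon_{i+q-1},\qquad 1\le i\le n. \tag{1}$$
Suppose that the relative window size $\alpha=q/N$ is at least $1/2$, that is, $q\ge n-1$. The steps $\xi_i=\epsilon_{i+q}-\epsilon_i$ then involve disjoint pairs of noise variables. They are therefore i.i.d. and symmetric, and Assumption 1 holds.

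The noise itself need not be symmetric. Taking the $\epsilon_i$ to be squared deviations gives, for instance, the rolling variance about a known mean.

**Example 2 (Shuffled record).** Fix $N$ real numbers whose subsets of size $q\ge N/2$ have distinct sums, and let $(\epsilon_i)$ be a uniformly random ordering of them. Then (1) satisfies Assumption 1, because the pairs $\{i,i+q\}$ can be permuted and reversed. This is the null model of a permutation test.

**Example 3 (Unit root).** An AR(1) process with parameter $1$ and i.i.d. symmetric innovations without atoms satisfies Assumption 1.

## 3. Variance of the Mann-Kendall tau for series with symmetric steps

In this section, we reduce the variance to a geometric probability and then compute that probability. The proofs are collected in Appendix A.

**Definition 1 (Cuts).** Let $\mathcal C_r(m)$ be the set of $r$-tuples of non-negative integers with sum $m$. Such a tuple *cuts* $\xi_1,\dots,\xi_m$ into $r$ consecutive, possibly empty, blocks of these lengths. We denote the block sums by $B_1,\dots,B_r$ and set $Y_j:=|B_j|$. For $1\le m\le n-1$, define
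$$t_m:=\binom{m+2}{2}^{-1}\sum_{\mathcal C_3(m)}\mathbb P(Y_1,Y_2,Y_3\text{ form a triangle}),$$
$$\delta_m:=m\binom{m+2}{3}^{-1}\sum_{\mathcal C_4(m-1)}\mathbb P\big(|\xi_m|>Y_1+Y_2+Y_3+Y_4\big).$$

Here, three numbers form a triangle if each is strictly less than the sum of the other two. The binomial coefficients are the numbers of cuts. We also set
$$v_n:=\frac{2(n^2+n+3)}{9n(n-1)},\qquad w_{n,m}:=\frac{(n-m)(m+1)(m+2)}{6n^2(n-1)^2}.$$
As $n\to\infty$, we have $v_n\to16/72$ and $\sum_{m=1}^{n-1}w_{n,m}\to1/72$.

**Lemma 1 (Reduction to triangles).** *Suppose Assumption 1 holds. Let $p_n$ be the probability that $|X_j-X_i|$, $|X_k-X_j|$ and $|X_l-X_k|$ form a triangle, for uniformly chosen indices $i<j<k<l$, with $p_n=0$ if $n<4$. Then*
$$\mathbb V(\tau_n)=v_n+\frac{(n-2)(n-3)}{18n(n-1)}\,p_n=v_n+4\sum_{m=1}^{n-1}w_{n,m}\,t_m. \tag{2}$$

For a Gaussian walk, the three lengths are asymptotically proportional to independent exponential variables. The same link between Brownian motion and the Laplace law appears for pattern densities in [BFW26]. Hence $p_n$ tends to $1/4$, the answer to the classical broken stick problem, and the constant of [GTV25] decomposes as
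$$\frac{17}{72}=\frac29+\frac1{18}\cdot\frac14 .$$
Our central identity shows that no symmetric walk forms triangles more often than the stick.

**Proposition 1 (Broken walk identity).** *Under Assumption 1, for every $1\le m\le n-1$,*
$$t_m=\frac{1-\delta_m}{4}\le\frac14 .$$

**Theorem 1 (Exact variance and universal bounds).** *Under Assumption 1,*
$$\mathbb V(\tau_n)=v_n+\sum_{m=1}^{n-1}w_{n,m}(1-\delta_m),\qquad 0\le\delta_m\le1, \tag{3}$$
*and*
$$\frac{16n^2+16n+48}{72\,n(n-1)}\le\mathbb V(\tau_n)\le\frac{17n^2+23n+30}{72\,n(n-1)}. \tag{4}$$
*For every $n$, the lower bound is the infimum of the variance over the noise laws of Example 1.*

The upper bound is asymptotically attained by Gaussian noise. To describe all the sequences that attain it, let
$$L_m:=\frac{\max_{i\le m}\xi_i^2}{\sum_{i\le m}\xi_i^2},\qquad \tau_W:=2\iint_{0<s<t<1}\operatorname{sgn}(W_t-W_s)\,\mathrm ds\,\mathrm dt,$$
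where $W$ is a Brownian motion.

**Theorem 2 (Sequences of maximal variance).** *For each $n$, consider a series of length $n$ satisfying Assumption 1, whose law may depend on $n$. The following are equivalent as $n\to\infty$:*

1. $\mathbb V(\tau_n)\to17/72$;
2. $L_{n-1}\to0$ *in probability;*
3. $\tau_n\to\tau_W$ *in distribution.*

In particular, convergence of the variance to $17/72$ determines the whole limit law. For a fixed noise law, both ends of the interval can be characterized.

**Theorem 3 (Asymptotic variance for the long-window SMA process).** *Consider Example 1 with windows $q_n\ge n-1$ and a noise law, without atoms, that does not depend on $n$.*

- *(a) $\mathbb V(\tau_n)\to17/72$ if and only if the noise belongs to the domain of attraction of the Gaussian law.*
- *(b) $\mathbb V(\tau_n)\to16/72$ if and only if $x\mapsto\mathbb P(|\epsilon_1|>x)$ is positive and slowly varying at infinity.*
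- *(c) A number is the limit of $\mathbb V(\tau_n)$ for some such noise law if and only if it lies in $[16/72,17/72]$.*

The proof of (b) uses a link with Boolean functions. A *threshold function* is a map $f:\{-1,1\}^m\to\{-1,1\}$ of the form $f(\sigma)=\operatorname{sgn}(x_0+\sum_ix_i\sigma_i)$. Its *noise stability* is $\operatorname{Stab}_\rho(f):=\mathbb E[f(\sigma)f(\sigma')]$, where $\sigma$ is uniform and $\sigma'$ is obtained by flipping each coordinate independently with probability $(1-\rho)/2$.

Benjamini, Kalai and Schramm [BKS99] conjectured that majority is the least stable threshold function. This fails in fixed dimension. The refined conjecture, stated by Gopi (see [KKM26, Conjecture 1]), is that $\operatorname{Stab}_\rho(f)\ge\frac2\pi\arcsin\rho$ for $0<\rho<1$. Proposition 1 proves it on average over $\rho$.

**Proposition 2 (Averaged stability of threshold functions).** *Every threshold function satisfies*
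$$\int_0^1\rho\,\operatorname{Stab}_\rho(f)\,\mathrm d\rho\ \ge\ \frac14=\int_0^1\rho\,\frac2\pi\arcsin\rho\,\mathrm d\rho .$$

The constant is optimal, since the stability of majority tends to $\frac2\pi\arcsin\rho$ as $m\to\infty$ [ODo14].

## 4. Consequences for trend tests

### 4.1 For long windows

Since $(n-2)(n+9)\le\frac85(n^2+n+3)$, the ratio of the two bounds in (4) never exceeds $1.1$. Under Assumption 1, the standard deviation of tau is therefore known to within 5% at every length, without estimating anything. Table 1 gives some values.

| $n$ | Lower bound | Upper bound | Variance for i.i.d. data |
|---|---|---|---|
| 10 | 0.2790 | 0.3025 | 0.0617 |
| 20 | 0.2473 | 0.2665 | 0.0263 |
| 50 | 0.2315 | 0.2477 | 0.0095 |
| 100 | 0.2267 | 0.2418 | 0.0046 |

*Table 1. The bounds (4), rounded outwards, and the classical variance $2(2n+5)/(9n(n-1))$.*

The lower bound exceeds $2/9$, so that
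$$\frac{|\tau_n|}{\sqrt{\mathbb V(\tau_n)}}<\frac3{\sqrt2}\approx2.12 .$$
A standard Gaussian variable exceeds $3/\sqrt2$ in absolute value with probability about $0.0339$. Consider a two-sided test that combines the exact null variance with Gaussian critical values. At a nominal level of 3.3% or less it can never reject, even for a strictly increasing series. This holds for every length and every null model satisfying Assumption 1.

### 4.2 For shorter windows

If $q<n-1$, the steps of (1) are dependent and Theorem 1 no longer applies. A cruder bound still holds uniformly in the noise law.

**Proposition 3 (Positivity for shorter windows).** *Let $(X_i)$ be given by (1), with i.i.d. noise without atoms and $1\le q\le n-1$. Then*
$$\sqrt{\mathbb V(\tau_n)}\ge\frac1{300}\Big(\frac qn\Big)^2 .$$

Together with Theorem 1, this shows that the normalized tau is uniformly bounded whenever $\liminf q_n/n>0$. It therefore cannot converge to a Gaussian. This extends the conclusion of [GTV25] for SMA processes to all i.i.d. noise without atoms, even if its law depends on $n$.

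## Discussion

For moving averages over at least half of the record, the noise law affects the variance of tau through a single number, the triangle probability $p_n$. This number is asymptotically confined to $[0,1/4]$ and enters with a coefficient tending to $1/18$, which explains why the variance varies so little.

The result can also be read in terms of permutations. Four values have the ordinal pattern 2413 exactly when their three increments have signs $(+,-,+)$, the middle one is the longest, and the lengths form a triangle. Under Assumption 1, the expected density of this pattern is thus $p_n/24$, and Brownian motion attains the largest possible limit, $1/96$.

Our results have limits. The sharp bounds require $\alpha\ge1/2$, and the upper bound is only shown to be sharp asymptotically. They concern the variance, so they do not show that the quantiles of $\tau_W$ are valid critical values for heavy-tailed noise. Proposition 2 does not settle the refined conjecture at any individual value of $\rho$. Natural next steps are to compare the tails of tau across noise laws and to find the extremal laws for $\alpha<1/2$.

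## References

[BFW26] J. Borga, V. Féray and P. Winkler. Permutons. arXiv:2611.12104, 2026.

[BKS99] I. Benjamini, G. Kalai and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS* 90 (1999), 5–43.

[CGE20] S. Chen, A. Ghadami and B. I. Epureanu. Practical guide of using Kendall's τ in the context of forecasting critical transitions. arXiv:2010.02478, 2020.

[Dak+12] V. Dakos et al. Methods for detecting early warnings of critical transitions in time series illustrated using simulated ecological data. *PLoS ONE* 7 (2012), e41010.

[Dar52] D. A. Darling. The influence of the maximum term in the addition of independent random variables. *Trans. Amer. Math. Soc.* 73 (1952), 95–107.

[Fel71] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[FKN02] E. Friedgut, G. Kalai and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.* 29 (2002), 427–437.

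[GTV25] T. Gamot, N. Thibeau-Sutre and T. J. M. Van Dooren. On the Gaussian distribution of the Mann-Kendall tau in the case of autocorrelated data. arXiv:2508.10842, 2025.

[HR98] K. H. Hamed and A. R. Rao. A modified Mann-Kendall trend test for autocorrelated data. *J. Hydrol.* 204 (1998), 182–196.

[Ken75] M. G. Kendall. *Rank Correlation Methods*, 4th ed. Griffin, 1975.

[KKM26] P. Kamath, R. Kumar and P. Manurangsi. When majority fails: tight bounds for correlation distillation conjectures. arXiv:2604.06590, 2026.

[Man45] H. B. Mann. Nonparametric tests against trend. *Econometrica* 13 (1945), 245–259.

[OBr80] G. L. O'Brien. A limit theorem for sample maxima and heavy branches in Galton–Watson trees. *J. Appl. Probab.* 17 (1980), 539–545.

[ODo14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Per04] Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

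[RT24] J. P. Romano and M. A. Tirlea. Permutation testing for monotone trend. arXiv:2404.06239, 2024.

[Spa53] E. Sparre Andersen. On the fluctuations of sums of random variables. *Math. Scand.* 1 (1953), 263–285.

[XZ26] Z. Xie and L. Zhu. Nonsense rank correlations between independent random walks. arXiv:2611.20572, 2026.

[YW04] S. Yue and C. Wang. The Mann-Kendall test modified by effective sample size to detect trend in serially correlated hydrological series. *Water Resour. Manag.* 18 (2004), 201–218.

## Appendix A. Proofs

### A.1 Other Lemmas

Assumption 1 is in force in this subsection.

**Lemma 2 (Reflection).** *Let $1\le k\le n-1$ and let $F$ be a bounded, measurable, even function, which may also depend on $\xi_{k+1},\dots,\xi_{n-1}$. For a cut in $\mathcal C_2(k-1)$, put $R:=|\xi_k|-Y_1-Y_2$. Then*
$$\sum_{\mathcal C_2(k)}\mathbb E F(Y_1-Y_2)=\sum_{\mathcal C_2(k-1)}\mathbb E\Big[F(Y_1-Y_2+\xi_k)+F(R)\mathbf 1_{R>0}\Big]. \tag{A1}$$
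*In particular, taking $F=1$,*
$$\sum_{\mathcal C_2(k-1)}\mathbb P(R>0)=1. \tag{A2}$$

*Proof.* Conditioning on the later steps preserves the symmetries of $(\xi_1,\dots,\xi_k)$, so we may take $F$ deterministic. Let $F_+:=F\mathbf 1_{(0,\infty)}$.

Exchanging the two blocks shows that the sum over $\mathcal C_2(k)$ of the laws of $Y_1-Y_2$ is a symmetric measure. Changing also the sign of $\xi_k$ shows the same for the sum over $\mathcal C_2(k-1)$ of the laws of $Y_1-Y_2+\xi_k$. Neither measure charges $0$, so against each of them $F$ and $2F_+$ have the same integral.

A cut with an empty first block has $F_+(Y_1-Y_2)=0$. In any other cut, remove one step from the first block and relabel it $\xi_k$. Since the sign of this step is uniform and independent of the rest, the left side of (A1) equals
$$2\sum_{\mathcal C_2(k-1)}\mathbb E F_+\big(|B_1+\xi_k|-Y_2\big)=2\sum_{\mathcal C_2(k-1)}\mathbb E F_+\big(|Y_1+\xi_k|-Y_2\big).$$
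As $Y_2\ge0$,
$$F_+\big(|Y_1+\xi_k|-Y_2\big)=F_+(Y_1-Y_2+\xi_k)+F_+(-\xi_k-Y_1-Y_2).$$
The first term gives the first term on the right of (A1). The second equals $F_+(R)\mathbf 1_{\xi_k<0}$, whose mean is $\frac12\mathbb EF_+(R)$. ∎

The next estimate is a version of the block argument of Peres [Per04].

**Lemma 3 (Short blocks).** *For $0\le h<m\le n-1$,*
$$\mathbb P\big(|S_h|\ge|S_m-S_h|\big)\le\sqrt{\frac h{m-h}} .$$

*Proof.* For $h=0$ the probability is zero. For $h\ge1$, sign symmetry shows that it equals $\mathbb E[\operatorname{sgn}S_h\operatorname{sgn}S_m]$. The first $m$ steps contain $r=\lfloor m/h\rfloor\ge(m-h)/h$ disjoint blocks of length $h$. The signs of their sums are orthonormal in $L^2$ and have the same inner product with $\operatorname{sgn}S_m$. By Bessel's inequality, this inner product is at most $r^{-1/2}$. ∎

**Lemma 4 (Effect of a large step).** *Let $\lambda_m:=\mathbb E\big[4^{-4/L_m}\big]$. There is an absolute constant $c_0>0$ such that $\delta_m\ge c_0\lambda_m^7$ for $1\le m\le n-1$.*

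*Proof.* Put $x:=|\xi_m|$. Let $\mathbb Q$ be the law conditioned on $x=\max_{i\le m}|\xi_i|$, an event of probability $1/m$. Then
$$\delta_m\ge\binom{m+2}3^{-1}\sum_{\mathcal C_4(m-1)}\mathbb Q(Y_1+Y_2+Y_3+Y_4<x). \tag{A3}$$
Let $0<\eta\le1/2$, and fix a cut whose first three blocks have total length $h\le\eta m$.

*The long block.* Condition on all the $|\xi_i|$. Place the steps of the fourth block in singleton groups, and keep merging two groups as long as two have sums of squares at most $x^2/4$. At the end, each group is a singleton or has sum of squares at most $x^2/2$. All groups but at most one have sum of squares above $x^2/4$, so their number $r$ satisfies
$$r\le1+\frac4{x^2}\sum_{i<m}\xi_i^2\le\frac4{L_m}.$$
The group sums are independent. Each lies in $(-x,x)$ with probability at least $1/2$: surely for singletons, and by Chebyshev's inequality otherwise. Given absolute values below $x$, at least one of the $2^r$ choices of signs keeps their total in $(-x,x)$, namely choosing each sign opposite to that of the running total. So $Y_4<x$ with conditional probability at least $4^{-r}$. Since $L_m$ has the same law under $\mathbb Q$ and $\mathbb P$, we obtain $\mathbb Q(Y_4<x)\ge\lambda_m$.

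*The short blocks.* Let $\mathcal E:=\{|B_4+\xi_m|\le|B_1+B_2+B_3|\}$. Suppose that $Y_4<x\le Y_1+Y_2+Y_3+Y_4$. Then $\mathcal E$ occurs if the non-zero terms among $B_1,B_2,B_3$ have the same sign and $B_4\xi_m\le0$. Given $x$ and the $Y_j$, this has probability at least $1/8$.

The event $\mathcal E$ is invariant under permutations of the last $m-h$ steps. Hence, by Lemma 3,
$$\mathbb Q(\mathcal E)\le\frac m{m-h}\,\mathbb P(\mathcal E)\le2\sqrt{2\eta}.$$
Combining the estimates gives
$$\mathbb Q(Y_1+Y_2+Y_3+Y_4<x)\ge\lambda_m-8\,\mathbb Q(\mathcal E)\ge\lambda_m-23\sqrt\eta .$$
There are $\binom{\lfloor\eta m\rfloor+3}3\ge\eta^3\binom{m+2}3$ cuts with $h\le\eta m$. With $\eta=(\lambda_m/46)^2$, (A3) gives $\delta_m\ge\eta^3\lambda_m/2$, as required. ∎

### A.2 Proofs of the main text

*Proof - Lemma 1.* Let $K:=\sum_{i<j}A_{ij}$, which is centred by symmetry. We expand $\mathbb EK^2$ according to the number of distinct indices in each product. Products with two indices contribute $\binom n2$.

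Three indices, with successive increments $B_1,B_2$, give twice
$$\operatorname{sgn}B_1\operatorname{sgn}B_2+(\operatorname{sgn}B_1+\operatorname{sgn}B_2)\operatorname{sgn}(B_1+B_2).$$
This expression is $3$ if the two signs agree and $-1$ otherwise. Its mean is $1$, and the total contribution is $2\binom n3$.

Four indices, with successive increments $B_1,B_2,B_3$, give twice
$$\operatorname{sgn}B_1\operatorname{sgn}B_3+\operatorname{sgn}(B_1+B_2)\operatorname{sgn}(B_2+B_3)+\operatorname{sgn}B_2\operatorname{sgn}(B_1+B_2+B_3).$$
Choose the four indices uniformly. Their three gaps are exchangeable, so the law of $(B_1,B_2,B_3)$ is invariant under permutations and sign changes.

- The first term has mean $0$.
- The second has the same mean as $\operatorname{sgn}(B_2-B_1)\operatorname{sgn}(B_2-B_3)$, which is $-1$ exactly when $B_2$ is the median. Its mean is $1/3$. For Gaussian steps, this is the arcsine identity of [GTV25, Proposition 1].
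- The third has mean $\frac13\mathbb E\big[(\sum_j\operatorname{sgn}B_j)\operatorname{sgn}(\sum_jB_j)\big]$. Condition on the $|B_j|$. If they form a triangle, the sum has the majority sign, and the bracket has mean $3/2$. Otherwise the sum has the sign of the longest increment, and the bracket has mean $1$. The third term thus has mean $1/3+p_n/6$.

Therefore
$$\mathbb EK^2=\binom n2+2\binom n3+\frac43\binom n4+\frac13\binom n4p_n .$$
The first three terms add up to $\binom n2(n^2+n+3)/9$, which gives the first equality in (2).

There are $n-m$ choices of extreme indices at distance $m$, and a cut with an empty block gives no triangle. Hence
$$\binom n4p_n=\sum_{m=1}^{n-1}(n-m)\binom{m+2}2t_m, \tag{A4}$$
which gives the second equality. ∎

*Proof - Proposition 1.* For $(k,c,d)\in\mathcal C_3(m)$, define
$$\Gamma(k,c,d):=\sum_{a+b=k}\mathbb P\big(|Y_1-Y_2+B_3|>Y_4\big),$$
where the four blocks have lengths $(a,b,c,d)$. We use Lemma 2 to move steps, one at a time, from the first two blocks to the third.

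For $k\ge1$, apply (A1) to the even function
$$F(u):=\tfrac12\big(\mathbf 1_{|u+Y_3|>Y_4}+\mathbf 1_{|u-Y_3|>Y_4}\big).$$
By the sign symmetry of $B_3$, this gives
$$\Gamma(k,c,d)-\Gamma(k-1,c+1,d)=\sum_{a+b=k-1}\mathbb E\big[F(R)\mathbf 1_{R>0}\big].$$
Sum over all $(k,c,d)$ with $k\ge1$, and relabel the distinguished step as $\xi_m$, so that $R=|\xi_m|-Y_1-Y_2$. The left side telescopes:
$$\sum_{d=0}^m\Gamma(m-d,0,d)-\sum_{d=0}^m\Gamma(0,m-d,d)=\sum_{\mathcal C_4(m-1)}\mathbb E\big[F(R)\mathbf 1_{R>0}\big]. \tag{A5}$$
We evaluate the three sums in turn.

The first is $\sum_{\mathcal C_3(m)}\mathbb P(|Y_1-Y_2|>Y_3)$. Almost surely, three lengths that do not form a triangle have exactly one member exceeding the sum of the others. The event $|Y_1-Y_2|>Y_3$ covers two of these three symmetric cases. The first sum is thus $\frac23\binom{m+2}2(1-t_m)$.

The second is $\sum_{c+d=m}\mathbb P(Y_3>Y_4)$. Exchanging the two blocks shows that it equals $(m+1)/2$.

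In the third sum, we may average over the exchange of blocks 3 and 4. We have
$$\mathbf 1_{|R-Y_3|>Y_4}=\mathbf 1_{R>Y_3+Y_4}+\mathbf 1_{Y_3>R+Y_4},$$
and likewise with 3 and 4 exchanged. So, almost surely on $\{R>0\}$, the average of $F(R)$ and its exchanged version is
$$\tfrac14\big(\mathbf 1_{R+Y_3>Y_4}+\mathbf 1_{Y_4>R+Y_3}+\mathbf 1_{R+Y_4>Y_3}+\mathbf 1_{Y_3>R+Y_4}\big)+\tfrac12\mathbf 1_{R>Y_3+Y_4}=\tfrac12+\tfrac12\mathbf 1_{R>Y_3+Y_4}.$$
There are $\binom{m+1}2$ pairs $(c,d)$ with $c+d\le m-1$. For each of them, (A2) shows that $\mathbb P(R>0)$ sums to $1$ over $(a,b)$. The third sum is therefore $\frac12\binom{m+1}2+\frac12D_m$, where
$$D_m:=\sum_{\mathcal C_4(m-1)}\mathbb P\big(|\xi_m|>Y_1+Y_2+Y_3+Y_4\big)=\frac13\binom{m+2}2\delta_m .$$

Since $m+1+\binom{m+1}2=\binom{m+2}2$, equation (A5) becomes
$$\tfrac23(1-t_m)=\tfrac12+\tfrac16\delta_m,$$
that is, $t_m=(1-\delta_m)/4$. Finally, $\delta_m\ge0$ by definition. ∎

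*Proof - Theorem 1.* Formula (3) follows from Lemma 1 and Proposition 1. Since $t_m\ge0$, we get $\delta_m\le1$ and the lower bound $v_n$ in (4).

Keeping in $D_m$ only the cuts whose last two blocks are empty, (A2) gives $D_m\ge1$. Hence
$$4\binom{m+2}2t_m=\binom{m+2}2-3D_m\le\binom{m-1}2+3(m-1).$$
By (A4), $4\binom n4p_n\le\binom n4+3\binom n3$. Then (2) gives
$$\mathbb V(\tau_n)\le v_n+\frac{(n-2)(n+9)}{72\,n(n-1)},$$
which is the upper bound in (4).

For sharpness, fix $n$ and take $\epsilon_i=\exp(\beta U_i)$, with the $U_i$ independent and uniform on $[0,1]$. As $\beta\to\infty$, the variables $\beta^{-1}\log|\xi_i|$ converge almost surely to the distinct limits $\max(U_i,U_{i+q})$. So, with probability tending to one, each $|\xi_i|$ exceeds the sum of all the smaller ones. In that case, for every cut, the block containing the largest step has $Y_j$ greater than the sum of the other two. Thus every $t_m$ tends to $0$. ∎

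*Proof - Theorem 2.* **1 ⇒ 2.** By (3), condition 1 means that $\sum_mw_{n,m}\delta_m\to0$. The position of the largest $|\xi_i|$ is uniform and independent of $L_{n-1}$. If this position is at most $m$, then $L_m\ge L_{n-1}$. Hence $\lambda_m\ge\lambda_{n-1}/2$ for $m\ge n/2$. Moreover,
$$\sum_{n/2\le m<n}w_{n,m}\longrightarrow\frac16\int_{1/2}^1z^2(1-z)\,\mathrm dz>0. \tag{A6}$$
Lemma 4 now gives $\lambda_{n-1}\to0$, so $L_{n-1}\to0$ in probability.

**2 ⇒ 3.** Let $\Sigma^2:=\sum_{i<n}\xi_i^2$ and $u_i:=\xi_i^2/\Sigma^2$. The $u_i$ are exchangeable with sum $1$, so their pairwise covariances are non-positive. Therefore
$$\mathbb V\Big(\sum_{i\le k}u_i\Big)\le\mathbb E\sum_{i<n}u_i^2\le\mathbb EL_{n-1}\to0,$$
and $\sum_{i\le nt}u_i\to t$ in probability for each $t\in[0,1)$.

Given the $|\xi_i|$, the normalized steps are independent uniform signs times $\sqrt{u_i}\le\sqrt{L_{n-1}}$. By Lindeberg's theorem, applied conditionally, the finite-dimensional laws of $S_{\lfloor nt\rfloor}/\Sigma$ converge to those of $W$. Now
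$$\frac{n-1}n\,\tau_n=2\iint_{0<s<t<1}\operatorname{sgn}\big(S_{\lfloor nt\rfloor}-S_{\lfloor ns\rfloor}\big)\,\mathrm ds\,\mathrm dt .$$
Each moment of this variable is an integral of expected products of signs. Since $W_t\ne W_s$ almost surely for fixed $s<t$, the integrand converges, and dominated convergence gives the corresponding moment of $\tau_W$. All these variables lie in $[-1,1]$, so convergence in distribution follows.

**3 ⇒ 1.** By boundedness, $\mathbb V(\tau_n)\to\mathbb V(\tau_W)$. The Gaussian walk satisfies 2, hence 3, and its variance tends to $17/72$ by [GTV25]. This value is also recovered from Lemma 1 alone in the proof of Theorem 3(c). So $\mathbb V(\tau_W)=17/72$. ∎

*Proof - Proposition 2.* We use the Fourier expansion $\operatorname{Stab}_\rho(f)=\sum_J\rho^{|J|}\hat f(J)^2$, where $\hat f(J):=\mathbb E[f(\sigma)\prod_{i\in J}\sigma_i]$ and $\sum_J\hat f(J)^2=1$ [ODo14].

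First let $x_0=0$, so that $f$ is odd and $\operatorname{Stab}_\rho(f)$ is odd in $\rho$. Perturbing the weights without changing $f$, we may assume that no non-empty signed sum of distinct weights vanishes. Let $(\xi_1,\dots,\xi_m)$ be a uniformly random signed permutation of the weights. These steps satisfy Assumption 1.

Draw $u\in[0,1]$ with density $2(1-u)$, and flip each coordinate of $\sigma$ with probability $u$. Exactly $a$ coordinates are flipped with probability
$$\binom ma\int_0^12u^a(1-u)^{m-a+1}\,\mathrm du=\frac{m-a+1}{\binom{m+2}2}.$$
This is the law of the first length in a uniform cut from $\mathcal C_3(m)$. The value of $f$ changes exactly when the flipped part of the weighted sum exceeds the rest in absolute value. So $f$ changes with probability
$$\mathbb P\big(|B_1|>|B_2+B_3|\big)=\mathbb E\big[\operatorname{sgn}B_1\operatorname{sgn}(B_1+B_2+B_3)\big]=\frac13+\frac{t_m}6,$$
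where the cut is uniform and the last equality is obtained as in Lemma 1. By oddness, the same probability equals
$$\int_0^1(1-u)\big(1-\operatorname{Stab}_{1-2u}(f)\big)\,\mathrm du=\frac12-\frac12\int_0^1\rho\operatorname{Stab}_\rho(f)\,\mathrm d\rho .$$
Hence, by Proposition 1,
$$\sum_J\frac{\hat f(J)^2}{|J|+2}=\int_0^1\rho\operatorname{Stab}_\rho(f)\,\mathrm d\rho=\frac{1-t_m}3=\frac14+\frac{\delta_m}{12}\ge\frac14 . \tag{A7}$$

If $x_0\ne0$, let $g(\sigma_0,\sigma):=\sigma_0f(\sigma_0\sigma)$, a threshold function without constant term. Its Fourier expansion is that of $f$, with each monomial of even degree multiplied by $\sigma_0$. So $\operatorname{Stab}_\rho(f)\ge\operatorname{Stab}_\rho(g)$ on $[0,1]$, and the first case applies to $g$. ∎

*Proof - Theorem 3.* Write $H(x):=\mathbb P(|\epsilon_1|>x)$ and $G(x):=\mathbb P(|\xi_1|>x)$.

**Part (a).** For i.i.d. positive variables $Z_i$, the ratio $\max_{i\le n}Z_i/\sum_{i\le n}Z_i$ tends to $0$ in probability if and only if $\mathbb E[Z_1\mathbf 1_{Z_1\le x}]$ is slowly varying [OBr80]. For $Z_i=\xi_i^2$, this is the classical criterion for $\xi_1$ to be in the Gaussian domain of attraction [Fel71, XVII.5]. It can also be written
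$$x^2G(x)=o\Big(\int_0^xt\,G(t)\,\mathrm dt\Big). \tag{A8}$$
By Theorem 2, $\mathbb V(\tau_n)\to17/72$ is thus equivalent to (A8).

We may centre the noise at a median. The symmetrization inequalities [Fel71, V.5] then give $\frac12H(x)\le G(x)\le2H(x/2)$. In particular, the integrals in (A8) for $G$ and for $H$ are within constant factors of each other. It follows that (A8) holds for $G$ if and only if it holds for $H$.

**Part (b).** We have
$$2H(2x)\big(1-H(x)\big)\le G(x)\le2H(x/2).$$
So $G$ is positive and slowly varying if and only if $H$ is.

Suppose that $G$ has this property. Darling's theorem [Dar52] then states that $\sum_{i\le m}|\xi_i|/\max_{i\le m}|\xi_i|\to1$ in probability. When this ratio is below $2$, no cut gives a triangle. Hence $t_m\to0$, and (2) gives $\mathbb V(\tau_n)\to16/72$.

For the converse, let $m\ge3$ and let $x_1>\dots>x_m$ be the ordered values of $|\xi_1|,\dots,|\xi_m|$. We claim that, for an absolute constant $c_1>0$,
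$$t_m\ge c_1\,\mathbb P(x_1<x_2+x_3). \tag{A9}$$
Condition on these values, and set $f(\sigma):=\operatorname{sgn}\sum_ix_i\sigma_i$ and $\omega:=\sum_i\hat f(\{i\})^2$. Since $f$ is odd, (A7) shows that the conditional triangle probability is at least
$$1-3\Big(\frac\omega3+\frac{1-\omega}5\Big)=\frac25(1-\omega).$$
If $x_1<x_2+x_3$, then for every $i$ there are two other indices $j,k$ with $x_j+x_k>x_i$. With probability at least $1/4$, the signs $\sigma_j,\sigma_k$ agree with each other and do not oppose the sum over the indices outside $\{i,j,k\}$. Therefore
$$0\le\hat f(\{i\})=\mathbb P\Big(\Big|\sum_{l\ne i}x_l\sigma_l\Big|<x_i\Big)\le\frac34 .$$
So $f$ differs from each function $\pm\sigma_i$ with probability at least $1/8$. The Friedgut–Kalai–Naor theorem [FKN02] states that a $\pm1$-valued function differs from some $\pm\sigma_i$ with probability at most $C(1-\omega)$, for an absolute constant $C$. Thus $1-\omega\ge1/(8C)$, which proves (A9).

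Now suppose that $G$ is not positive and slowly varying. Since $G$ is continuous and non-increasing, there are $\theta>0$ and points $y_k$ such that
$$0<G(y_k)\to0,\qquad G(2y_k)\le(1-\theta)G(y_k).$$
If the steps are bounded, let $y_k$ increase to the endpoint of their support. Put $n_k:=\lfloor1/G(y_k)\rfloor$ and let $n_k/2\le m<n_k$. The probability that three of the first $m$ values $|\xi_i|$ lie in $(y_k,2y_k]$, and all others in $[0,y_k]$, is at least
$$\binom m3\theta^3G(y_k)^3\big(1-G(y_k)\big)^m .$$
For large $k$, this is bounded away from zero uniformly in $m$. On this event, $x_1<x_2+x_3$. By (A9), (A6) and (2), $\liminf_k\mathbb V(\tau_{n_k})>16/72$.

**Part (c).** By (4), every limit lies in $[16/72,17/72]$. The value $16/72$ occurs by (b).

For the other values, take symmetric stable noise of index $\gamma\in(0,2]$, scaled so that the steps have characteristic function $\exp(-|t|^\gamma)$. A sum of $a$ steps has the law of $a^{1/\gamma}\xi_1$. The three gaps between four uniformly chosen indices, divided by $n$, converge in law to $(e_1,e_2,e_3)/(e_0+\dots+e_4)$, where the $e_j$ are independent standard exponentials. Forming a triangle is invariant under scaling, and its boundary has probability zero. Therefore
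$$p_n\to p(\gamma):=\mathbb P\big(e_j^{1/\gamma}|\xi_j|,\ j=1,2,3,\text{ form a triangle}\big),$$
with the $e_j$ independent of the $\xi_j$. By (2), $\mathbb V(\tau_n)\to2/9+p(\gamma)/18$. The function $p$ is continuous, because the stable law depends continuously on $\gamma$.

For $\gamma=2$, the variable $\sqrt{e_j}\,\xi_j$ has characteristic function $1/(1+t^2)$, so its absolute value is standard exponential. Hence $p(2)=1-3\,\mathbb P(e_1>e_2+e_3)=1/4$.

Finally, the two longest sides of a triangle have a ratio in $(1/2,2)$. Given the $\xi_j$, this confines one of the three variables $\log(e_i/e_j)$, $i<j$, to an interval of length $2\gamma\log2$. These variables have the logistic density, which is at most $1/4$. So $p(\gamma)\le\frac32\gamma\log2$, which tends to $0$ as $\gamma\to0$. By continuity, $p$ takes every value in $(0,1/4]$. ∎

*Proof - Proposition 3.* For $i<j$, we have $X_j-X_i=\sum_{t\in P_{ij}}\epsilon_t-\sum_{t\in M_{ij}}\epsilon_t$, where
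$$M_{ij}:=[\,i,\ \min(j,i+q)-1\,],\qquad P_{ij}:=[\,\max(j,i+q),\ j+q-1\,]$$
are disjoint integer intervals of the same size $\min(j-i,q)$. In particular, $A_{ij}$ is centred.

Put $h:=\lfloor q/20\rfloor$, $M:=[1+h,\,q-h]$, $P:=[n+h,\,n+q-1-h]$ and
$$T:=\sum_{t\in P}\epsilon_t-\sum_{t\in M}\epsilon_t .$$
No $P_{ij}$ meets $[1,q]$, and no $M_{ij}$ meets $[n,N]$. Hence both $\operatorname{sgn}T$ and the conditional expectation of $A_{ij}$ given $(\epsilon_t)_{t\in M\cup P}$ are non-decreasing functions of the independent variables $(-\epsilon_t)_{t\in M}$ and $(\epsilon_t)_{t\in P}$. By Harris's inequality, two such bounded functions have non-negative covariance. So $\mathbb E[A_{ij}\operatorname{sgn}T]\ge0$ for all $i<j$.

Now let $i\le1+h$ and $j\ge n-h$. Since $q\le n-1$, we have $i<j$, $M\subset M_{ij}$ and $P\subset P_{ij}$. Thus $X_j-X_i=T+T'$, where $T$ is a sum of $q-2h$ independent copies of $\epsilon_2-\epsilon_1$, and $T'$ is a sum of at most $2h$ further independent copies. By symmetry and Lemma 3,
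$$\mathbb E[A_{ij}\operatorname{sgn}T]=1-\mathbb P(|T'|>|T|)\ge1-\sqrt{\frac{2h}{q-2h}}\ge\frac23 .$$
There are $(h+1)^2\ge q^2/400$ such pairs. The Cauchy–Schwarz inequality then gives
$$\sqrt{\mathbb V(\tau_n)}\ge\mathbb E[\tau_n\operatorname{sgn}T]\ge\frac2{n^2}\cdot\frac23\cdot\frac{q^2}{400}=\frac1{300}\Big(\frac qn\Big)^2 .$$
∎
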